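# Fiber-Sampled Stochastic Proximal Gradient Recovers Collinear Tensor Factors at the Exact Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether a stochastic gradient method can provably find the canonical polyadic decomposition (CPD) of a tensor, rather than a stationary point of the fitting problem. We study the BrasCPD algorithm of Fu *et al.* under simplex constraints, with one fiber per iteration, a constant stepsize, a random start, and no extra components. For tensors of any fixed order $N\ge3$ with random, highly collinear nonnegative factors, we prove that it converges linearly to the true factors with high probability. The number of fibers read is polynomial in the rank and in the inverse spread of the factors, and does not depend on the tensor size. An invertible smoothing of the data extends the guarantee to random nonnegative factors that are not highly collinear. The proof shows that collinearity makes the algorithm whiten its factors implicitly, and that the remaining problem over rotations has no spurious local optima. Without the column-sum constraint, spurious local minima appear for the same tensors.

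**Index Terms:** Canonical polyadic decomposition, stochastic gradient, global convergence, optimization landscape.

## I. Introduction

The CPD is NP-hard in general [2], yet it is routinely computed by local search on a least squares criterion. For large dense tensors, Fu *et al.* [1] proposed `BrasCPD`, which combines random block selection with the fiber sampling of [3]. In their simulations, it often finds the true factors to high precision from a random start, with a fixed batch and an essentially constant stepsize. Their theory gives stationarity along a subsequence. It assumes bounded iterates and diminishing stepsizes, and also vanishing gradient noise when there are constraints.

This gap is not particular to `BrasCPD`. Global guarantees for fitting a rank-$F$ tensor usually change the problem in one of two ways. The first is to fit many more than $F$ components: about $F^{2.5N}$ for a variant of gradient descent [4], and $O(F^2)$ for third-order alternating least squares (ALS) [5]. These results cover broad classes of tensors, but they do not identify the factors. The second is to impose orthogonality, through explicit whitening [6], a specially designed objective [7], or orthogonalized iterates [8], [9]. For plain ALS at the exact rank, quantitative local convergence is known for nearly orthogonal factors [10]. Nonnegative factors are typically far from orthogonal, and collinear factors are a standard hard test case on which ALS stalls [11].

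**Contributions.** We show that `BrasCPD` solves a family of highly collinear instances, at every rank.

- **Global Convergence at the Exact Rank.** The unmodified iteration recovers the true factors in polynomially many steps (Proposition 1). Boundedness of the iterates is proved, and no noise is injected. To our knowledge, this is the first such guarantee for a gradient method on the CPD least squares loss with coherent factors and no overparameterization.

- **A Benign Landscape.** Among orthogonal matrices with unit row sums, the sum of the cubed entries has no local maximizers other than permutations (Lemma 1). We transfer this to the CPD loss, and show that fiber sampling supplies the noise needed to leave its saddles (Proposition 2).

- **The Role of the Constraint.** One motivation for fiber sampling in [1] is that it accommodates constraints on whole columns. We prove that such a constraint removes spurious local minima that nonnegativity alone does not (Proposition 3).

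Several ideas come from earlier work. Expanding a loss into successive moment-matching problems is known for low-SNR mixtures [12], [13]. The third moment of a simplex in a single direction is analyzed in [14]. The fourth-power analogue of Lemma 1 is due to Boumal [15] and Jin [16], and we use Jin's rank-two test direction at a largest entry. His argument relies on the nonnegativity of squared entries, so signed cubes need different estimates. The noise condition that we verify was introduced in [17], and the spectral phase after a small initialization is familiar from [18].

**Notation.** We write $\mathbf 1$ for an all-one vector, $e_j$ for a coordinate vector, and $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/F$. The symbols $\circ$ and $\circledast$ denote outer and Hadamard products, and $a^2=a\circledast a$. The set of $F\times F$ permutation matrices is $\mathcal P$.

## II. Background

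### A. Tensors and CPD

For $A_n\in\mathbb R^{I_n\times F}$, let $[\![A_1,\dots,A_N]\!]=\sum_{j=1}^F A_1e_j\circ\cdots\circ A_Ne_j$. Given $\mathcal X=[\![A_1^\star,\dots,A_N^\star]\!]$, we consider

$$\min_{A_n\in\mathcal A_n}\ f=\frac{\|[\![A_1,\dots,A_N]\!]-\mathcal X\|_F^2}{2\prod_nI_n},\qquad \mathcal A_n=\{A\ge0:\ \mathbf 1^\top A=I_n\mathbf 1^\top\}.\tag{1}$$

This scaled simplex constraint is the one used in the simulations of [1].

### B. Stochastic Optimization

With batch size one, an iteration of `BrasCPD` draws a mode $n$ and indices $(i_m)_{m\ne n}$ uniformly at random. Let $h\in\mathbb R^F$ be the Hadamard product of the rows $A_m(i_m,:)$, $m\neq n$, and define $h^\star$ likewise from the true factors. The algorithm reads the fiber $x=A_n^\star h^\star$ and sets

$$A_n\leftarrow \mathrm{Proj}_{\mathcal A_n}\big(A_n-\alpha(A_nh-x)h^\top\big).\tag{2}$$

The other factors are unchanged.

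## III. Signal Model and Basic Idea

### A. Signal Model

Fix $N\ge3$ and a law $\nu$ on $[0,\infty)$ with bounded support and bounded density. Let $\mu$ be its mean and $\varsigma$ its standard deviation. Let $F\ge3$, and let $p\in(0,1)$ be a target failure probability.

**Assumption 1.** The matrices $\Omega_n\in\mathbb R^{I_n\times F}$ have independent entries with law $\nu$, and $\bar\Omega_n$ is $\Omega_n$ with each column rescaled to average one. For some $t\in(0,1]$,

$$A_n^\star=(1-t)\mathbf 1\mathbf 1^\top+t\bar\Omega_n=\mathbf 1\mathbf 1^\top+\sigma U_n,\qquad \sigma=\frac{t\varsigma}{\mu},\quad U_n=\frac{\mu}{\varsigma}(\bar\Omega_n-\mathbf 1\mathbf 1^\top).$$

**Assumption 2.** Each column of each $A_n^{(0)}$ is an independent, uniformly sampled mode-$n$ fiber, rescaled to average one.

**Assumption 3.** For a sufficiently large constant $C=C(N,\nu)$,

$$\sigma\le(p/F)^C,\qquad \min_nI_n\ge\sigma^{-3},\qquad 0<\alpha\le\sigma^C.$$

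Two columns of $A_n^\star$ then have cosine about $1-\sigma^2$.

From now on, unless stated otherwise, $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide factors $(F/p)^c$, where $c$ depends on $N$ and $\nu$ **but not on $C$**. Any fixed positive power of $\sigma$ therefore dominates these factors.

**Fact 1.** With probability at least $1-p/4-O(\sigma)$, the following hold for all $n$.

(a) The entries of $U_n$ are $O(1)$, $\mathbf 1^\top U_n=0$, and $\Sigma_n:=U_n^\top U_n/I_n=\mathrm{Id}+O(\sigma)$.

(b) If $v$ is a uniformly random row of $U_n$, then $\mathbb E(v^\top Mv+b^\top v+c)^2\gtrsim\|M\|_F^2$ for all symmetric $M$ and all $b,c$.

(c) $A_n^{(0)}=\mathbf 1\mathbf 1^\top+\sigma U_nX_n^{(0)}$ with $X_n^{(0)}=\mathbf 1\mathbf 1^\top/F+O(\sigma)$. The matrix $Z_0=N^{-1}\sum_n\Pi X_n^{(0)}\Pi$ has $F-1$ singular values that are $\gtrsim\sigma$.

The proof is in Appendix A. We work on this event.

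### B. Reduced Coordinates

Write $A_n=\mathbf 1\mathbf 1^\top+\sigma U_nX_n$ and $\theta=(X_1,\dots,X_N)$, with $X_n\in\mathbb R^{F\times F}$. Gradients and Hessians of $f$ refer to the norm $\|\theta\|^2=\sum_n\mathrm{tr}(X_n^\top\Sigma_nX_n)$. We measure the error relative to the spread of the factors:

$$d(\theta)^2=\min_{P\in\mathcal P}\|\theta-(P,\dots,P)\|^2=\min_{P\in\mathcal P}\sum_n\frac{\|A_n-A_n^\star P\|_F^2}{\sigma^2I_n}.$$

Let $\mathcal B=\{\theta:\max_n\|X_n\|_{\rm op}\le3\}$.

**Fact 2.** On $\mathcal B$, update (2) is $\theta\leftarrow\theta-\alpha G$, where the only nonzero block of $G$ is $G_n=(X_nh-h^\star)h^\top$. Moreover, $\mathbb EG=\nabla f/(N\sigma^2)$ and $\|G\|\lesssim d(\theta)\lesssim1$.

*Proof.* We have $A_nh-x=\mathbf 1\mathbf 1^\top(h-h^\star)+\sigma U_n(X_nh-h^\star)$. Projection onto the column-sum constraint deletes the first term. The result has entries $1+O(\sigma)$, so it is also the projection onto $\mathcal A_n$. The derivative of $f$ along $\Delta_n$ is $\sigma^2\mathbb E[h^\top\Delta_n^\top\Sigma_n(X_nh-h^\star)\mid n]$, which gives the mean. Finally, $G$ is a polynomial in $\theta$ with $O(1)$ coefficients that vanishes at each $(P,\dots,P)$. ∎

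### C. Implicit Whitening

For a nonempty set $S$ of modes, define the residual moment

$$R_S=\sum_j\mathop{\circ}_{n\in S}X_ne_j-\sum_je_j^{\circ|S|}.$$

In particular, $R_n=X_n\mathbf 1-\mathbf 1$ and $R_{nm}=X_nX_m^\top-\mathrm{Id}$. The residual entry indexed by rows $v_1,\dots,v_N$ of $U_1,\dots,U_N$ equals $\sum_S\sigma^{|S|}R_S((v_n)_{n\in S})$. Uniformly sampled rows are independent and centered. Hence

$$f=\sum_{k=1}^N\sigma^{2k}f_k,\qquad f_k=\tfrac12\sum_{|S|=k}\|R_S\|_\Sigma^2,\tag{3}$$

where $\|\cdot\|_\Sigma$ weights mode $n$ by $\Sigma_n$.

The two leading terms vanish when all $X_n$ equal a common element of

$$\mathcal G=\{Q:\ Q^\top Q=\mathrm{Id},\ Q\mathbf 1=\mathbf 1\}.$$

Let $T_Q=\sum_j(Qe_j)^{\circ3}$ and $T=T_{\rm Id}$. On $\mathcal G$, the third term is governed by

$$\tfrac12\|T_Q-T\|_F^2=F-\Psi(Q),\qquad\Psi(Q)=\sum_{i,j}Q_{ij}^3.\tag{4}$$

We will show that the algorithm first approaches $\mathcal G$ and then maximizes $\Psi$. Put $\omega=(f_1+f_2)^{1/2}$ and $\mathcal S=\{\theta:f\le\sigma^{9/2}\}$. Note that $\omega\le\sigma^{1/4}$ on $\mathcal S$.

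**Fact 3.** For each $\theta\in\mathcal S$, there is $Q\in\mathcal G$ with $X_n=Q+O(\omega)$ for all $n$. Also, $\sigma^6d^2\lesssim f\le d^2$ on $\mathcal S$.

The proof is in Appendix A.

## IV. Convergence Properties

### A. Global Convergence

Our main result is the following.

**Proposition 1.** *Under Assumptions 1–3, with probability at least $1-p$ over the tensor, the initialization and the sampled fibers, the iterates of `BrasCPD` satisfy*

$$d(\theta^{(r)})^2\le\exp\big(-\alpha^2(r-\alpha^{-3})\big)\qquad\text{for all }r\ge\alpha^{-3}.$$

The proof is in Appendix E. With $\alpha=\sigma^C$, error $\varepsilon$ is reached after reading $NF+\lceil\sigma^{-3C}+\sigma^{-2C}\log(1/\varepsilon)\rceil$ fibers, however large the tensor is.

Collinearity need not be present in the data, because it can be created.

**Corollary 1.** *Let $\mathcal X_0=[\![\bar\Omega_1,\dots,\bar\Omega_N]\!]$ with $\min_nI_n\ge(F/p)^{3C}$. Put $\sigma=(p/F)^C$ and $t=\sigma\mu/\varsigma$. Multiply each mode by $t\,\mathrm{Id}+(1-t)\mathbf 1\mathbf 1^\top/I_n$, and run `BrasCPD` with $\alpha=\sigma^C$ from the start in Assumption 2. With probability at least $1-p$, the matrices $(A_n^{(r)}-(1-t)\mathbf 1\mathbf 1^\top)/t$ recover the $\bar\Omega_n$, up to a common permutation, with mean squared error $\varepsilon$ after $\mathrm{poly}(F/p)\log(2/\varepsilon)$ iterations.*

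Indeed, the transformed tensor satisfies Assumption 1, and the mean squared error is at most $(\varsigma/\mu)^2d^2$. The transformation costs a constant number of operations per entry. Taking $\nu$ uniform on $[0,1]$ gives the synthetic factors of [1], normalized to the simplex.

**Remark 1.** The exponents are large and have not been optimized. The result concerns noiseless tensors with $F\ll I_n$, which algebraic methods can also decompose in polynomial time [19]. Its content is that the local method succeeds too. We do not prove convergence for $t=1$ without smoothing.

### B. Landscape and Sampling Noise

Call $K$ *admissible* if $K^\top=-K$ and $K\mathbf 1=0$. Let $\Psi_K'$ and $\Psi_K''$ be the derivatives of $\tau\mapsto\Psi(Qe^{\tau K})$ at $\tau=0$.

**Lemma 1.** *There is an absolute constant $c>0$ such that the following holds with $\gamma=cF^{-5}$. Let $Q\in\mathcal G$, and let $\delta$ be its Frobenius distance to $\mathcal P$. Then at least one of these statements is true:*

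*(i) some admissible $K$ with $\|K\|_F=1$ has $|\Psi_K'|\ge\gamma\delta$;*

*(ii) $\delta\ge c$, and some admissible $K$ with $\|K\|_F=1$ has $\Psi_K''\ge\gamma$.*

**Proposition 2.** *Let $\theta\in\mathcal S$ satisfy $\|\nabla f(\theta)\|<\sigma^8d(\theta)$. Then $d(\theta)\gtrsim1$ and $\lambda_{\min}(\nabla^2f(\theta))\le-\sigma^7$. Moreover, every unit eigenvector $\Delta$ for this eigenvalue satisfies*

$$\mathbb E\langle G,\Delta\rangle^2\ge\sigma^7.$$

It remains to know that the algorithm gets well inside $\mathcal S$.

**Lemma 2.** *There is a deterministic $r_0\le\alpha^{-2}$ such that, with probability $1-O(\sigma)$, the iterates stay in $\mathcal B$ up to time $r_0$ and $f(\theta^{(r_0)})\lesssim\sigma^5$.*

These three statements are proved in Appendices B, C and D.

## V. The Role of the Constraint

The column sums in (1) fix the weight of each rank-one term. This changes the landscape.

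**Proposition 3.** *Suppose that Assumptions 1 and 3 and Fact 1(a), (b) hold.*

*(i) Every local minimizer of (1) with $f\le\sigma^{9/2}$ equals the true factors up to a common column permutation.*

*(ii) Let $F$ exceed an absolute constant, and let $\sigma$ be sufficiently small given $F,p,N,\nu$. Then $f$, without constraints, has a local minimizer with positive entries and $0<f\le\sigma^{9/2}$. This point is also a spurious local minimizer of nonnegative CPD.*

The proof is in Appendix F. At the spurious point, one component lies on the wrong side of the mean and takes a large weight, which shrinks its third moment.

## VI. Conclusion

For random collinear factors on the simplex, `BrasCPD` computes the CPD at the exact rank from a random start, using a number of fibers that is independent of the tensor size. Collinearity slows the method, but it also orders the problem: means are matched first, then covariances, and finally a rotation that has no spurious optima. Whether the conclusion persists for a spread $\sigma$ independent of $F$ remains open.

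## Appendix A: Proofs of Facts 1 and 3

### A. Fact 1

Let $\xi_n=(\Omega_n-\mu\mathbf 1\mathbf 1^\top)/\varsigma$. By Chebyshev's inequality, all empirical moments of degree at most four of its rows are within $\sigma$ of their expectations, except with probability $O(1/(I_n\sigma^2))=O(\sigma)$. An entry of $U_n$ equals $(\xi-\bar\xi)/(1+\varsigma\bar\xi/\mu)$, where $\bar\xi$ is the column average. Thus $U_n=\xi_n+O(\sigma)$ entrywise, which gives (a).

Under the population law of a row $y$ of $\xi_n$, the polynomials $1$, $y_k$, $y_ky_l$ $(k<l)$ and $y_k^2-(\mathbb Ey_k^3)y_k-1$ are orthogonal. Their norms are positive constants, since $\nu$ has a density. So the Gram matrix of the monomials of degree at most two has smallest eigenvalue $\gtrsim1$. Its empirical version for $U_n$ differs by $O(\sigma)$, which gives (b).

A normalized fiber has coordinates

$$\frac{h^\star}{\mathbf 1^\top h^\star}=\frac{\mathbf 1}F+\frac\sigma F\,\Pi\sum_{m\ne n}v_m+O(\sigma^2).$$

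Hence $Z_0=\frac{\sigma}{NF}\Pi\Xi\Pi+O(\sigma^2)$, where each column of $\Xi$ is a sum of $N(N-1)$ sampled rows of the $\xi_m$. Except with probability $O(\sigma^3)$, no row is sampled twice. Given such indices, $\Xi$ has independent entries with bounded densities.

Let $B$ have columns $e_k-e_F$, $k<F$. Conditionally on the last row and column of $\Xi$, the entries of $B^\top\Xi B$ are independent with bounded densities. Its least singular value is at least $F^{-1/2}$ times the least distance of a column from the span of the others. The inner product of a column with a fixed unit vector has density at most a constant times $\sqrt F$. So this singular value is below $u$ with probability at most a constant times $F^2u$. Take $u$ to be a small multiple of $p/F^2$. Since $\Pi B=B$ and $\|B\|_{\rm op}^2=F$, (c) follows. ∎

### B. Fact 3

Since $X_nX_m^\top=\mathrm{Id}+O(\omega)$ for $n\ne m$,

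$$X_1X_1^\top=(X_1X_2^\top)(X_3X_2^\top)^{-1}(X_3X_1^\top)=\mathrm{Id}+O(\omega).$$

So $X_1$, and then every $X_n$, is within $O(\omega)$ of one orthogonal matrix. That matrix maps $\mathbf 1$ to $\mathbf 1+O(\omega)$, and a rotation by an angle $O(\omega)$ moves it into $\mathcal G$.

Every $R_S$ is $O(d)$, so $f\lesssim\sigma^2d^2$ and $f\le d^2$. For the lower bound, let $x_j=\max_iQ_{ij}$. Then $F-\Psi(Q)\ge\sum_j(1-x_j)$. If $F-\Psi(Q)<1/4$, these maxima lie in distinct rows, and $\delta^2\le2\sum_j(1-x_j)$. Otherwise, use $\delta^2\le4F$. In both cases (4) gives $\delta\lesssim\|T_Q-T\|_F\lesssim\sqrt{f_3}+\omega$. Thus $d^2\lesssim f_1+f_2+f_3\le\sigma^{-6}f$. ∎

## Appendix B: Proof of Lemma 1

All constants in this appendix are absolute.

### A. Preliminaries

**Lemma 3.** *Let $a$ be a unit vector with largest entry $a_i=x\in(0,1)$. If $\beta:=x-\sum_ka_k^3\le1-x^2$, then $\|xa-a^2\|^2\le\beta+\beta^2/(1+x)$.*

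*Proof.* Let $D$ take the value $x-a_k$ with probability $a_k^2/(1-x^2)$, for $k\ne i$. Its mean is $m=\beta/(1-x^2)\le1$. The claim is equivalent to $\mathrm{Var}\,D\le m-xm^2$.

Put $a_+=\max(0,\max_{k\ne i}a_k)$, $a_-=\max(0,-\min_ka_k)$ and $\ell=a_++a_-$. Then $a_+\le x$ and $x^2+a_+^2+a_-^2\le1$, so $\ell^2\le2(1-x^2)$. The variable $D$ lies in the interval $[x-a_+,x+a_-]$ of length $\ell$. Therefore $\mathrm{Var}\,D\le u(\ell-u)$, where $u=m-(x-a_+)\in[0,m]$.

Suppose $m>\ell/2$. Then $\mathrm{Var}\,D\le\ell^2/4$, and by concavity it suffices to check $m-xm^2\ge\ell^2/4$ at $m=1$ and $m=\ell/2$. The first follows from $1-x\ge(1-x^2)/2$. The second follows from $(1+x)^2\ell^2\le2(1+x)^3(1-x)\le27/8<4$.

Suppose $m\le\ell/2$. Then $\mathrm{Var}\,D\le m(\ell-m)$, so we need $\ell\le1+(1-x)m$. We may assume $\ell>1$. Then $x+a_->1$, so $\beta\ge a_-^2$ and $(1-x)m\ge a_-^2/2$. Also,

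$$2a_+^2\le1-a_-^2=2\big(1-a_-+\tfrac12a_-^2\big)^2-2\big(a_--\tfrac12\big)^2-\tfrac12(1-a_-)^4.$$

Hence $\ell\le1+a_-^2/2$, as required. ∎

Put $B=Q\circledast Q$ and $M=Q^\top B$. Since $B$ is doubly stochastic, $\|M\|_{\rm op}\le1$ and $M\mathbf 1=M^\top\mathbf 1=\mathbf 1$. For any skew $K$, differentiation gives $\Psi_K'=3\langle M,K\rangle$ and $\Psi_K''=3\mathcal H(K)$, where

$$\mathcal H(K)=2\sum_{k,l}Q_{kl}(QK)_{kl}^2-\mathrm{tr}(K^\top MK).$$

Let $\eta=\|M-M^\top\|_F$.

**Lemma 4.** *Suppose $x=Q_{ij}$ is a largest entry of both its row and its column. Then some admissible $K_0$ with $\|K_0\|_F^2\le2$ satisfies $\mathcal H(K_0)\ge(1-x)/F^2-3\eta$.*

*Proof.* Row sums equal one, so $x>0$. Set

$$a=Qe_j,\quad b=Q^\top e_i,\quad K=be_j^\top-e_jb^\top,\quad z=K\mathbf 1=b-e_j.$$

Note that $\|z\|^2=2(1-x)$.

*Step 1: $\mathcal H(K)\ge-3\eta$.* Define $\phi=Q^\top(xa-a^2)$ and $\psi=xb-b^2$. Define also the nonnegative numbers $\beta_a=x-\sum a_k^3$, $\beta_b=x-\sum b_l^3$ and $\beta=\beta_a+\beta_b$. We have

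$$QK=e_ie_j^\top-ab^\top,\qquad Me_j=Q^\top a^2,\qquad M^\top b=b^2.$$

It follows that

$$\sum Q_{kl}(QK)_{kl}^2=x-2x^3+\langle a^2,Qb^2\rangle=x-x^3+\langle\phi,\psi\rangle,$$

$$\mathrm{tr}(K^\top MK)=2x-\beta-x(b^\top Me_j+e_j^\top Mb)\le2x-\beta-2x^3+\eta.$$

Thus $\mathcal H(K)\ge\beta+2\langle\phi,\psi\rangle-\eta$.

If $\beta<1-x^2$, Lemma 3 applies to both $a$ and $b$. The vector $\phi+\psi$ has inner products $\beta_a$ with $e_j$ and $\beta_b$ with $b$. Since $\langle e_j,b\rangle=x$, this gives $\|\phi+\psi\|^2\ge(\beta_a^2+\beta_b^2)/(1+x)$. Therefore

$$\beta+2\langle\phi,\psi\rangle=\beta+\|\phi+\psi\|^2-\|\phi\|^2-\|\psi\|^2\ge0.$$

If $\beta\ge1-x^2$, write $\psi-\phi=xz-y$, where $y=b^2-Q^\top a^2=Mz+(M^\top-M)b$. We have $\|y\|\le\min(2,\|z\|+\eta)$, so $\|y\|^2\le\|z\|^2+4\eta$. Also $\langle z,y\rangle=2x(1-x)-\beta$. Hence

$$\|\psi-\phi\|^2\le2(1-x)(1-x^2)+2x\beta+4\eta,$$

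and so

$$\beta+2\langle\phi,\psi\rangle\ge\beta-\tfrac12\|\psi-\phi\|^2\ge(1-x)(\beta-1+x^2)-2\eta\ge-2\eta.$$

*Step 2: making $K$ admissible increases the curvature.* Write $K=K_0+K_1$, with $K_0=\Pi K\Pi$ and $K_1=(z\mathbf 1^\top-\mathbf 1z^\top)/F$. Then $(QK_1)_{kl}=((Qz)_k-z_l)/F$.

The cross terms in $\mathcal H$ vanish. In the sum, this is because $K_0$ and $QK_0Q^\top$ have zero diagonals. In the trace, it is because $K_0\mathbf 1=0$ and $M\mathbf 1=M^\top\mathbf 1=\mathbf 1$. Unit row and column sums also give $\sum Q_{kl}((Qz)_k-z_l)^2=0$. Consequently,

$$\mathcal H(K_0)=\mathcal H(K)+\big(\|z\|^2+\langle Qz,Bz\rangle\big)/F.\tag{5}$$

Apply Cauchy–Schwarz to $(Qz-Bz)_k=\sum_lQ_{kl}(z_l-(Bz)_k)$ and sum over $k$. This yields

$$\|Qz-Bz\|^2\le F(\|z\|^2-\|Bz\|^2).$$

If $\langle Qz,Bz\rangle<0$, the left side is at least $\|z\|^2$, so $\|Bz\|\le(1-\frac1{2F})\|z\|$. In either case, the last term of (5) is at least $\|z\|^2/(2F^2)=(1-x)/F^2$. ∎

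### B. Proof

Suppose first that $0<\delta\le c_0$, a small absolute constant; the case $\delta=0$ is trivial. Write $Q=Pe^K$, with $K$ admissible and $\delta\le\|K\|_F\le2\delta$. The function $\Psi(Pe^{\tau K})$ has first derivative $0$ and second derivative $-3\|K\|_F^2$ at $\tau=0$. Its third derivative is bounded by $27\|K\|_F^3$. So its derivative at $\tau=1$ is at most $-2\|K\|_F^2$, and (i) holds.

Now suppose that $\delta>c_0\ge c$ and that both alternatives fail. The matrix $M-M^\top$ is admissible, so $\eta\le\gamma\delta\le2\gamma\sqrt F$. By Lemma 4, each entry that is largest in its row and column is at least $1-\epsilon$, where $\epsilon=7\gamma F^{5/2}$.

Call an entry *matched* if it exceeds $1/\sqrt2$. A matched entry is largest in its row and column, so it is at least $1-\epsilon$. The other entries of that row and column are then at most $\sqrt{2\epsilon}<1/F$.

Suppose that some row has no matched entry. It has an entry of size at least $1/F$, necessarily in an unmatched column. The largest entry of the unmatched submatrix is then largest in its full row and column. It is therefore at least $1-\epsilon$, a contradiction. So all rows are matched, and $\delta^2\le2F\epsilon<c_0^2$ for small $c$. This contradicts $\delta>c_0$. ∎

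## Appendix C: Proof of Proposition 2

Take $Q$ from Fact 3. The hypothesis implies $d>0$. All $R_S$ and all $\nabla f_k$ are $O(d)$.

*Step 1: the first two moments nearly match.* Along the direction $E_n=X_n-Q$, the derivative of $R_n$ is $R_n$, and that of $R_{nm}$ is $R_{nm}+E_nE_m^\top$. Thus

$$\langle\nabla f,E\rangle=2\sigma^2f_1+2\sigma^4f_2+O(\sigma^4\omega^3+\sigma^6d\,\omega).$$

The left side is $O(\sigma^8d\,\omega)$, so $\omega\lesssim\sigma^2d$. The direction $(R_n\mathbf 1^\top/F)_n$ similarly gives $\sigma^2\sqrt{f_1}\lesssim\sigma^4\omega+\sigma^6d$. Hence

$$R_n=O(\sigma^4d),\qquad R_{nm}=O(\sigma^2d),\qquad X_n=Q+O(\sigma^2d).\tag{6}$$

In particular, $d\lesssim\delta\lesssim d$.

*Step 2: negative curvature.* For admissible $K$ with $\|K\|_F\lesssim1$, the functions $f_1$ and $f_2$ are exactly constant along $\theta e^{\tau K}=(X_ne^{\tau K})_n$. Put $c_N=\binom N3$. By (3), (4) and (6),

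$$\langle\nabla f,\theta K\rangle=\sigma^6\big(-c_N\Psi_K'+O(\sigma d)\big),\qquad \nabla^2f[\theta K,\theta K]=\sigma^6\big(-c_N\Psi_K''+O(\sigma)\big).\tag{7}$$

The second formula uses $\langle\nabla f,\theta K^2\rangle=O(\sigma^8)$. The first gives $|\Psi_K'|\lesssim\sigma\delta$, which excludes Lemma 1(i). Lemma 1(ii) now gives $d\gtrsim1$ and $-\lambda_{\min}\gtrsim\sigma^6$.

*Step 3: the eigenvector is nearly a rotation.* By (3) and (6),

$$\nabla^2f[\Delta,\Delta]=\sigma^2\sum_n\|\Delta_n\mathbf 1\|_\Sigma^2+\sigma^4\sum_{n<m}\|\Delta_nX_m^\top+X_n\Delta_m^\top\|_\Sigma^2+\mathcal E[\Delta,\Delta],\tag{8}$$

with $\|\mathcal E\|\lesssim\sigma^6$. For a unit bottom eigenvector, (8) is negative. So $\Delta_n\mathbf 1=O(\sigma^2)$, and the matrices $L_n=\Delta_nQ^\top$ satisfy $L_n+L_m^\top=O(\sigma)$ for $n\ne m$.

Since $N\ge3$, all $L_n$ are within $O(\sigma)$ of one admissible matrix $L$. With $K=Q^\top LQ$, this says that $\Delta=\theta K+O(\sigma)$. The two sums in (8) are nonnegative and vanish at $\theta K$. Therefore

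$$\lambda_{\min}\ge\mathcal E[\Delta,\Delta]=\nabla^2f[\theta K,\theta K]+O(\sigma^7),$$

and (7) gives $\Psi_K''\gtrsim1$.

*Step 4: negative curvature forces noise.* Let $L^{(k)}$ denote $L$ acting on slot $k$ of a third-order tensor. Put $\mathcal L=L^{(1)}+L^{(2)}+L^{(3)}$ and $R=T_Q-T$. Since $\Psi(Qe^{\tau K})=\langle e^{\tau\mathcal L}T_Q,T\rangle$ and $\mathcal L$ is skew,

$$1\lesssim\Psi_K''=-\langle\mathcal LT_Q,\mathcal LT\rangle\le\tfrac14\|\mathcal LR\|_F^2\le\tfrac9{16}\|(L^{(1)}+L^{(2)})R\|_F^2.\tag{9}$$

The last step writes $\mathcal L$ as half the sum of the three pairwise sums and uses the symmetry of $R$.

Condition on mode 1 being drawn, with rows $v_2,\dots,v_N$. By (6) and Step 3,

$$X_1h-h^\star=\sigma^2\!\!\sum_{1<m<m'}\!\!R(\cdot,v_m,v_{m'})+O(\sigma^3),\qquad\Delta_1h=\sigma L\sum_{m>1}v_m+O(\sigma^2).$$

Thus $\langle G,\Delta\rangle=\sigma^3q+O(\sigma^4)$, where $q$ is the inner product of the two leading coefficients. As a polynomial in $v_2$, $q$ has degree at most two. Its quadratic part is $R(Lv_2,v_2,w)$, with $w=v_3+\dots+v_N$. The symmetric matrix of this form is $\frac12(R_wL-LR_w)$, where $R_w=R(\cdot,\cdot,w)$.

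Fact 1(b) and $\mathbb Eww^\top\succeq\frac12\mathrm{Id}$ give

$$\mathbb Eq^2\gtrsim\sum_k\|R_{e_k}L-LR_{e_k}\|_F^2=\|(L^{(1)}+L^{(2)})R\|_F^2.$$

By (9), $\mathbb E\langle G,\Delta\rangle^2\gtrsim\sigma^6$. ∎

## Appendix D: Proof of Lemma 2

Define $\kappa=\alpha\sigma^2/N$, define $\tau_1$ by $e^{(N-1)\tau_1}=\sigma^{-1/2}$, and put

$$r_0=\lceil(\tau_1+\log(1/\sigma))/\kappa\rceil\lesssim\sigma^{-3}/\alpha.$$

Stop the process if it leaves $\mathcal B$. The estimates below keep $\|X_n\|_{\rm op}\le2.5$ up to the stopping time, so on the event considered this does not happen.

The martingale $M_r=\alpha\sum_{i<r}(G^{(i)}-\mathbb E[G^{(i)}\mid\theta^{(i)}])$ has $\mathbb E\|M_{r_0}\|^2\lesssim\alpha\sigma^{-3}$. By Doob's inequality, $\max_{r\le r_0}\|M_r\|\le\sigma^6$ with probability $1-O(\sigma)$. On this event, interpolate the points $\theta^{(r)}+M_r$ linearly at the times $r\kappa$. The field $\sigma^{-4}\nabla f$ is $O(\sigma^{-2})$-Lipschitz, so the resulting curve satisfies

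$$\dot\theta=-\sigma^{-4}\nabla f(\theta)+O(\sigma^3).$$

It suffices to study this curve. Norms in the rest of this appendix are Frobenius norms.

We have $\nabla_nf_1=R_n\mathbf 1^\top$ and $\nabla_nf_2=\sum_{m\ne n}R_{nm}\Sigma_mX_m$. Thus $\dot R_n=-F\sigma^{-2}R_n+O(1)$, which gives $R_n=O(\sigma e^{-\tau/\sigma^2}+\sigma^2)$.

Let $Y_n=X_n\Pi$. Then $X_n=Y_n+\mathbf 1\mathbf 1^\top/F+O(\sigma)$ and $R_{nm}=Y_nY_m^\top-\Pi+O(\sigma)$. For $k\ge3$, column $j$ of $\nabla_nf_k$ is an $O(1)$-Lipschitz function of $(X_me_j)_m$, the same function for all $j$. Hence $(\nabla_nf_k)\Pi=O(\|Y\|)$, and

$$\dot Y_n=\sum_{m\ne n}(\Pi-Y_nY_m^\top)Y_m+O(\sigma\|Y\|+\sigma^3).\tag{10}$$

*Alignment.* The linear part $\mathcal J$ of (10) is symmetric. It has eigenvalue $N-1$ on the tuples $(Z,\dots,Z)$ with $Z=\Pi Z$, and its other eigenvalues are $0$ and $-1$. The projection of $Y(0)$ on the top eigenspace is $(Z_0,\dots,Z_0)$.

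While $\tau\le\tau_1$ and $\|Y\|\le2e^{(N-1)\tau}\|Y(0)\|$, the other terms in (10) are $O(\sigma^2e^{(N-1)\tau})$. Variation of constants gives

$$Y(\tau)=e^{\tau\mathcal J}Y(0)+O(\tau\sigma^2e^{(N-1)\tau}).$$

Since $\|Y(0)\|\gtrsim\sigma$, the assumed bound persists until $\tau_1$. Thus $Y_n(\tau_1)=\sigma^{-1/2}Z_0+O(\sigma)$.

*Growth.* Let $\dot Z=(N-1)(\Pi-ZZ^\top)Z$ with $Z(\tau_1)=\sigma^{-1/2}Z_0$. The singular vectors of $Z$ are constant. Its $F-1$ nonzero singular values lie in $(0,1)$ and obey $\dot s=(N-1)s(1-s^2)$, so the ratio of the largest to the smallest does not increase. Let $s$ be the smallest. Then $\|Z\|\lesssim s$ and $s\gtrsim\sigma^{1/2}$.

The main field in (10) is the negative gradient of $\frac12\sum_{n<m}\|Y_nY_m^\top-\Pi\|^2$. At $(Z,\dots,Z)$, the Hessian of this function in a direction $E$ is at least

$$-2\sum_{n<m}\langle\Pi-ZZ^\top,E_nE_m^\top\rangle\ge-(N-1)(1-s^2)\|E\|^2.$$

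Take $E=Y-(Z,\dots,Z)$. While $\|E\|\le s$, we obtain

$$\tfrac{d}{d\tau}\|E\|\le(\dot s/s)\|E\|+O(s\|E\|^2+\sigma s).$$

So $u=\|E\|/s$ satisfies $\dot u\lesssim u^2+\sigma$, with $u(\tau_1)\lesssim\sigma^{1/2}$. It remains $O(\sigma^{1/2})$ for a further time $1+\log(1/\sigma)$.

Meanwhile, $s^{-2}-1$ decays at rate $2(N-1)\ge4$, so it is $O(\sigma^3)$ at time $r_0\kappa$. At that time $R_n=O(\sigma^2)$ and $R_{nm}=O(\sigma^{1/2})$. Now (3) gives $f\lesssim\sigma^5$. ∎

## Appendix E: Proof of Proposition 1

### A. A Lyapunov Function

Near a saddle, noise in directions of positive curvature can increase $f$. We cancel this effect with a correction built from the matrix used in saddle-free Newton methods [20]. The exponents $c_1,\dots,c_4$ below are chosen in order and do not depend on $C$.

Write $g=\nabla f$, $H=\nabla^2f$ and $\zeta=\sigma^{15}$. Define

$$m(\lambda)=(\lambda^2+\zeta^2)^{-1/2},\qquad q(\lambda)=1-\lambda m(\lambda),\qquad W=\tfrac12\langle g,m(H)g\rangle.$$

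On $\mathcal B$ we have $\|H\|_{\rm op}\le1/2$. For $|\lambda|\le1/2$,

$$m(\lambda)\ge1,\qquad q(\lambda)\ge\zeta^2/2,\qquad\lambda q(\lambda)\le\zeta,\qquad\lambda q(\lambda)\le\lambda\ \text{ if }\lambda\le0.\tag{11}$$

The formula $m(H)=\frac2\pi\int_0^\infty(H^2+\zeta^2+u^2)^{-1}du$ shows that $m(H(\theta))$ and its first three derivatives are bounded by some $\sigma^{-c_1}$. Hence

$$\langle\nabla W,g\rangle\le(1-\zeta^2/2)\|g\|^2+\sigma^{-c_1}\|g\|^3.$$

Since $\|g\|^2\le2W$, this is at most $(1-\zeta^2/4)\|g\|^2$ when $W\le w_0:=\sigma^{c_2}$, for a large enough $c_2\ge5$.

Fix a smooth function $\chi$ with $\chi(w)=w$ for $w\le1/2$, with $0\le\chi'\le1$, and with $\chi'=0$ on $[1,\infty)$. Set

$$V=f-w_0\,\chi(W/w_0).$$

On $\mathcal B$, the first three derivatives of $V$ are bounded by some $\sigma^{-c_3}$, and

$$f-\sigma^5\le V\le f,\qquad\langle\nabla V,g\rangle\ge\zeta^2\|g\|^2/4.\tag{12}$$

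Every term of $\nabla^2W$ other than $Hm(H)H$ contains a factor $g$. So for a large enough $c_4>12$,

$$\|g\|\le\sigma^{c_4}\quad\Longrightarrow\quad\|\nabla^2V-Hq(H)\|_{\rm op}\le\zeta.\tag{13}$$

### B. Leaving the Saddles

Let $\mathcal S'=\{\sigma^8<f\le\sigma^{9/2}\}$. By Fact 3, a step from $\mathcal S'$ stays in $\mathcal B$. Taylor's theorem gives

$$\mathbb EV(\theta-\alpha G)-V(\theta)\le-\frac{\alpha}{N\sigma^2}\langle\nabla V,g\rangle+\frac{\alpha^2}2\mathbb E\nabla^2V[G,G]+O(\sigma^{-c_3}\alpha^3).\tag{14}$$

We claim that this is at most $-\alpha^2\sigma^{15}$ on $\mathcal S'$.

If $\|g\|>\sigma^{c_4}$, the first term dominates, by (12) and $\alpha\le\sigma^C$.

If $\|g\|\le\sigma^{c_4}$, then $\|g\|<\sigma^8d$, because $d\ge\sqrt f>\sigma^4$. Proposition 2, (11) and (13) give $\mathbb E\nabla^2V[G,G]\le-\sigma^{14}+O(\zeta)$. The first term of (14) is nonpositive, so the claim again follows.

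Start at the time $r_0$ of Lemma 2, and let $r_1\ge r_0$ be the first time outside $\mathcal S'$. We have $V\ge-\sigma^5$ and $V(\theta^{(r_0)})\lesssim\sigma^5$. Optional stopping gives

$$\mathbb E(r_1-r_0)\lesssim\alpha^{-2}\sigma^{-10},\qquad\mathbb Ef(\theta^{(r_1)})\lesssim\sigma^5.$$

By Markov's inequality, with probability $1-O(\sigma^{1/2})$ we have $r_1\le\alpha^{-3}$ and $f(\theta^{(r_1)})\le\sigma^{9/2}$. The exit is then through the lower boundary, so $f(\theta^{(r_1)})\le\sigma^8$.

### C. Linear Convergence

If $f\le\sigma^7$, Fact 3 gives $d\lesssim\sigma^{1/2}$. Proposition 2 then forces $\|g\|^2\ge\sigma^{16}d^2\ge\sigma^{16}f$. Also $\|G\|^2\lesssim d^2\lesssim\sigma^{-6}f$. Therefore

$$\mathbb Ef(\theta-\alpha G)\le\big(1-\alpha\sigma^{14}/N+O(\alpha^2\sigma^{-6})\big)f\le e^{-\alpha^2}f.$$

The process $e^{\alpha^2(r-r_1)}f(\theta^{(r)})$, $r\ge r_1$, stopped when it first exceeds $\sigma^7$, is thus a nonnegative supermartingale. It starts at or below $\sigma^8$, so it ever exceeds $\sigma^7$ with probability at most $\sigma$. Otherwise, Fact 3 gives $d(\theta^{(r)})^2\le e^{-\alpha^2(r-r_1)}$ for all $r\ge r_1$.

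The total failure probability is at most $p/4+O(\sigma^{1/2})\le p$. ∎

## Appendix F: Proof of Proposition 3

### A. With the Constraint

Write a feasible point as $A_n=\mathbf 1\mathbf 1^\top+\sigma U_nX_n+E_n$, where the columns of $E_n$ are orthogonal to $\mathcal V_n=\mathrm{span}(\mathbf 1,U_n)$. Replacing each $E_n$ by $uE_n$ gives the loss $f(\theta)+\sum_{k\ge1}b_ku^{2k}$, with all $b_k\ge0$.

If the loss is at most $\sigma^{9/2}$, then $\theta\in\mathcal S$. So the point $u=0$ is feasible, and so is the whole segment $u\in[0,1]$. The $X_n$ are invertible, so the factors at $u=0$ have full column rank. This makes $b_1>0$ unless $E=0$. A local minimizer therefore has $E=0$ and positive entries. It satisfies $\nabla f(\theta)=0$ and $\nabla^2f(\theta)\succeq0$, and Proposition 2 gives $d=0$.

### B. Without the Constraint

Projecting all columns onto the spaces $\mathcal V_n$ is continuous and does not increase $f$. It thus suffices to find a local minimizer within these spaces. Parameterize the columns as

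$$A_ne_j=c_{nj}\big(\mathbf 1+\sigma U_nX_ne_j/s_j\big),\qquad c_{nj}>0,\quad s_j=\Big(\prod_nc_{nj}\Big)^{1/2}.$$

The loss depends only on $(s,X_1,\dots,X_N)$. It is given by (3), now including $S=\emptyset$, with

$$R_S=\sum_js_j^{2-|S|}\mathop{\circ}_{n\in S}X_ne_j-\sum_je_j^{\circ|S|}.$$

As in Fact 3, the residuals with $|S|\le2$ vanish exactly when all $X_n$ equal one orthogonal matrix $Q$ and $s=Q^\top\mathbf 1$. Call such points *whitened*. At a whitened point, with $t_j=\sum_iQ_{ij}^3$, each third-order residual has squared Frobenius norm

$$\Phi(Q)=\sum_j\big[1-t_j^2+(t_j-1/s_j)^2\big].$$

Let $D=\mathrm{diag}(-1,1,\dots,1)$, and consider the compact set

$$\mathcal K=\{\|X_n-D\|_F\le\tfrac12\ \text{for all }n,\quad \tfrac13\le s_j\le F\ \text{for all }j\}.$$

*A barrier.* At a whitened point of $\mathcal K$, we have $Q_{11}\le-7/8$ and $Q_{jj}\ge7/8$ for $j\ge2$. So $t_1<0$, and the first summand of $\Phi$ is at least $1$. For $j\ge2$, the summand is at least $1-Q_{jj}^2$. Since $1-Q_{11}^2\le\sum_{j\ge2}(1-Q_{jj}^2)$,

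$$\Phi(Q)\ge1+\tfrac14\|Q-D\|_F^2.$$

Also, $s_j=1/3$ implies $\Phi\ge4$, and $s_j=F$ is impossible because $\|s\|=\sqrt F$. Hence $\Phi\ge17/16$ at every whitened boundary point of $\mathcal K$.

*A lower point inside.* Let $\vartheta=F^{-1/3}$ and $u=(0,1,\dots,1)^\top/\sqrt{F-1}$. Define an orthogonal matrix $Q_0$ by

$$Q_0e_1=-\cos\vartheta\,e_1+\sin\vartheta\,u,\qquad Q_0e_j=e_j+\frac{\sin\vartheta\,e_1+(\cos\vartheta-1)u}{\sqrt{F-1}}\quad(j\ge2).$$

In this paragraph, $O(\cdot)$ hides only absolute constants. We have $\|Q_0-D\|_F=O(\vartheta)$, and $s_1=\sqrt{F-1}\sin\vartheta-\cos\vartheta\to\infty$ as $F\to\infty$. For $j\ge2$, we have $s_j=1+O(\vartheta^2)$ and $t_j=1-O(\vartheta^2/F)$. Thus

$$\Phi(Q_0)=1+O(1/s_1+\vartheta^2+F\vartheta^4)\to1.$$

For large $F$, this point lies in $\mathcal K$ and has $\Phi(Q_0)<17/16$.

*Passing to small $\sigma$.* Fix such an $F$, and take any sequence of instances with $\sigma\to0$. The minimum of $f/\sigma^6$ over $\mathcal K$ is at most $\frac12\binom N3\Phi(Q_0)+o(1)$. Every limit point of minimizers is therefore whitened, with $1\le\Phi\le\Phi(Q_0)$, and so lies in the interior of $\mathcal K$.

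For small $\sigma$, the minimizers are consequently interior, and their loss is positive and of order $\sigma^6$. They are local minimizers of $f$, and their factors have positive entries. ∎
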